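# A Short Proof of the Risk Bounds for a Data-Driven Wavelet Estimator of Density Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the $L^p$-risk bounds ($1\le p<\infty$) of Cao and Zeng for their data-driven wavelet estimator of a density derivative $f^{(d)}$. As in their theorem, $f$ is compactly supported and lies in a ball of $B^{s+d}_{r,q}$, both $f$ and $f^{(d)}$ are bounded, and the wavelet is sufficiently regular. Apart from textbook approximation theory, the proof uses one exponential moment and one sum over resolution levels. It gives the published rates except when $p=r+\frac{2sr}{2d+1}$ and $q>r$, where it gives an additional factor $(\ln n)^{1-r/q}$. In that case the published bound is false: no estimator avoids the factor, provided that the class stays nonempty when its radius is slightly reduced.

**Keywords** Wavelet · Density derivative · Data-driven · Oracle inequality · Besov space

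**Mathematics Subject Classification** 42C40 · 62G07 · 62G20

## 1 Introduction

The derivatives of a density describe its modes, slopes and curvature. Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R$, and let $d\ge0$ be an integer. The problem is to recover $g:=f^{(d)}$ without knowing how smooth it is.

For $d=0$, Donoho et al. [4] obtained nearly optimal adaptive rates on Besov balls by wavelet thresholding. Wavelet estimators of derivatives were studied by Prakasa Rao [14] and by Liu and Wang [11].

Another approach chooses the smoothing parameter separately at each point. Lepski, Mammen and Spokoiny [10] showed that this also adapts to Besov smoothness, and Kerkyacharian, Lepski and Picard [9] treated anisotropic classes. Goldenshluger and Lepski [6] derived $L^p$-risk bounds for kernel density estimators from a point-wise oracle inequality. Wavelet versions of their rule appear in [1, 12]. In 2024, Cao and Zeng [2] applied such a rule to derivatives. Their main result, [2, Theorem 1.4], bounds the $L^p$-risk on Besov balls and includes the case $s\le1/r$.

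This paper gives a simpler proof of that result, for the same estimator and under the same hypotheses. The argument also shows that one boundary case of the statement needs an extra logarithmic factor. A separate lower bound confirms that the factor cannot be removed.

### 1.1 Wavelets and Function Spaces

Let $\varphi$ be the orthonormal scaling function of a multiresolution analysis. We assume that it is $t$ regular, meaning that $\varphi\in C^t(\mathbb R)$ and $\varphi,\dots,\varphi^{(t)}$ decay faster than every power. In particular, $\Theta:=\sup_x\sum_k|\varphi(x-k)|<\infty$. Put $h_{jk}:=2^{j/2}h(2^j\cdot-k)$ and $P_jh:=\sum_k\langle h,\varphi_{jk}\rangle\varphi_{jk}$.

We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on the fixed parameters but not on $n$, $j$, $x$ or the density in the class considered. The notation $A\sim B$ means $A\lesssim B\lesssim A$, and $y_+:=\max\{y,0\}$.

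For $s>0$ and $r,q\in[1,\infty]$, let $B^s_{r,q}$ be the usual Besov space on $\mathbb R$, with any of its equivalent norms. The upper bound uses two textbook facts [7, 13], which are also taken as known in [2].

**(F1)** If $0<s<t$, then $\big\|\{2^{js}\|P_jh-h\|_r\}_{j\ge0}\big\|_{\ell^q}\lesssim\|h\|_{B^s_{r,q}}$.

**(F2)** Differentiation of order $d$ maps $B^{s+d}_{r,q}$ continuously into $B^s_{r,q}$. If $s>1/r$, then $B^s_{r,q}$ embeds continuously in $B^{s-1/r}_{\infty,\infty}$.

The class considered in [2, Theorem 1.4] is
$$
\mathcal F(M,T):=\Big\{f\text{ a density}:\ \operatorname{supp}f\subseteq[-T,T],\ \max\{\|f\|_{B^{s+d}_{r,q}},\|f\|_\infty,\|f^{(d)}\|_\infty\}\le M\Big\}.
$$

### 1.2 Our Results

Throughout, $n\ge3$, $t\ge d$, $\lambda>0$ is fixed, and
$$
a:=d+\tfrac12,\qquad \varepsilon:=\sqrt{\tfrac{\ln n}{n}},\qquad \tau_j:=\sqrt\lambda\,2^{aj}\varepsilon,\qquad \mathcal H:=\{j\in\mathbb Z:\ j\ge0,\ 2^{aj}\varepsilon\le1\}.
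$$
The linear estimators are
$$
\hat g_j(x):=\frac1n\sum_{i=1}^nK_j(X_i,x),\qquad K_j(v,x):=(-1)^d\sum_k(\varphi_{jk})^{(d)}(v)\,\varphi_{jk}(x).
$$
For $f\in\mathcal F(M,T)$, integration by parts gives $E\hat g_j=P_jg$. At each point $x$, define
$$
\hat R_j:=\max_{l\in\mathcal H,\ l\ge j}\big[|\hat g_j-\hat g_l|-\tau_j-\tau_l\big]_+,\qquad
\hat\jmath\in\operatorname*{argmin}_{j\in\mathcal H}(\hat R_j+2\tau_j),\qquad \hat g:=\hat g_{\hat\jmath},
\tag{1.1}
$$
with ties broken measurably. This is the estimator of [2, (1.3)–(1.6)]. The maximum there also runs over $l<j$, but those terms are zero.

The bias and the excess noise are measured by
$$
B_j:=\max_{l\in\mathcal H,\ l\ge j}|E\hat g_l-g|,\qquad
\aleph:=\max_{l\in\mathcal H}\big[|\hat g_l-E\hat g_l|-\tau_l\big]_+ .
$$
The first result is the oracle inequality [2, Theorem 1.2], with $4\tau_j$ in place of $5\tau_j$.

**Theorem 1.1** *At every point where $g$ is defined, and for every $j\in\mathcal H$,*
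$$
|\hat g-g|\le5B_j+4\tau_j+5\aleph .
$$

To state the main theorem, put
$$
M_1:=\max\big\{1,\ \Theta\|\varphi^{(d)}\|_\infty,\ M\Theta^2\|\varphi^{(d)}\|_\infty\|\varphi^{(d)}\|_1\big\},\qquad p_*:=r+\frac{2sr}{2d+1},
$$
where $p_*=\infty$ if $r=\infty$, and
$$
\theta:=\begin{cases}
\dfrac{s}{2s+2d+1},&p<p_*,\\[2mm]
\dfrac{sr}{(2d+1)p},&p\ge p_*,\ s\le1/r,\\[2mm]
\dfrac{s-1/r+1/p}{2(s-1/r)+2d+1},&p\ge p_*,\ s>1/r.
\end{cases}
$$

**Theorem 1.2** *Let $\varphi$ be $t$ regular with $t\ge d$. Let $0<s<t$, $r,q\in[1,\infty]$, $p\in[1,\infty)$ and $\lambda\ge M_1^2(1+p/2)^2$. Then*
$$
\sup_{f\in\mathcal F(M,T)}E\big\|\hat g\,\mathbf 1_{[-T,T]}-f^{(d)}\big\|_p^p\lesssim
\Big(\frac{\ln n}{n}\Big)^{\theta p}\times
\begin{cases}(\ln n)^{1-r/q},&p=p_*\text{ and }q>r,\\ 1,&\text{otherwise.}\end{cases}
$$

**Remark 1.1** The constant $M_1$ is that of [2], where $\lambda>6M_1^2p^2$ is required. All such $\lambda$ are covered here.

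**Remark 1.2** The proof in [2] follows [6] in decomposing $\min_j(B_j+\tau_j)$ into dyadic level sets. Each set is assigned a resolution level, which must be shown to lie in $\mathcal H$. Its measure is then estimated in two ways, and a further index balances the two estimates. The noise is handled by auxiliary thresholds, Bernstein's inequality and integration of tails.

None of these steps is needed below. We apply Theorem 1.1 at the first level where $B_j\le\tau_j$, and stop the search at a deterministic level given by the uniform bound on the bias. All rates then come from one sum, and the cases $s\le1/r$ and $s>1/r$ differ only in where that sum ends.

The ingredients have earlier sources. The first crossing level is a version of the ideal local bandwidth of [10], see also [9]. The proof of Theorem 1.1 condenses the comparison argument of [2, 6], and the noise bound is Chernoff's classical method.

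The last theorem justifies the exceptional case. It is not used in the proof of Theorem 1.2.

**Theorem 1.3** *Let $s>0$, $1\le r<q\le\infty$ and $p=p_*$. Suppose that $\mathcal F(M',T)\ne\emptyset$ for some $M'<M$, as holds for all large $M$. Then, for all large $n$,*
$$
\inf_{\tilde g}\sup_{f\in\mathcal F(M,T)}E\|\tilde g-f^{(d)}\|_p^p\gtrsim\Big(\frac{\ln n}{n}\Big)^{\theta p}(\ln n)^{1-r/q},
$$
*where the infimum is over all estimators.*

**Remark 1.3** The bound in [2, Theorem 1.4] is stated without the factor $(\ln n)^{1-r/q}$, so it fails under the assumptions of Theorem 1.3. The gap is in [2, (3.12)] and in case (iii) after it. There a geometric sum with ratio $2^{p-p_*}$ is bounded by a multiple of its last term, although the ratio equals one when $p=p_*$.

Additional logarithms on this boundary are a known phenomenon. The upper bound in [6, Theorem 2], which concerns $d=0$ and $q=\infty$, has the same factor. Lower bounds of this type in Gaussian models are due to Donoho et al. [5] and to Johnstone and Paul [8]. From them we take the idea of a sparse prior spread over about $\ln n$ levels. The testing step is the standard combination of Assouad's method with a $\chi^2$ bound for a mixture, see [15].

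## 2 A Lemma and a Proposition

We first record what (F1) and (F2) say about the bias. Put $\sigma:=(s-1/r)_+$.

**Lemma 2.1** *Let $0<s<t$, $f\in\mathcal F(M,T)$ and $c_j:=2^{js}\|B_j\|_r$ for $j\in\mathcal H$. Then*
$$
\|\{c_j\}\|_{\ell^q}\lesssim1\qquad\text{and}\qquad\|B_j\|_\infty\lesssim2^{-\sigma j}.
$$

*Proof* Bounding the maximum in $B_j$ by a sum gives
$$
c_j\le\sum_{i\ge0}2^{-is}\,\big(2^{(j+i)s}\|P_{j+i}g-g\|_r\big).
$$
The first claim follows from the triangle inequality in $\ell^q$, (F1) and (F2). If $\sigma>0$, the second claim follows from (F2) and from (F1) applied to $B^\sigma_{\infty,\infty}$. If $\sigma=0$, it follows from $\|g\|_\infty\le M$ and $\|P_lg\|_\infty\le\Theta\|\varphi\|_1M$. □

A single exponential moment controls the noise.

**Proposition 2.1** *If $\|f\|_\infty\le M$, $1\le p<\infty$ and $\lambda\ge M_1^2(1+p/2)^2$, then $E\aleph(x)^p\lesssim n^{-p/2}$ for every $x$.*

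*Proof* Fix $x$ and $j\in\mathcal H$, and put $Y:=K_j(X_1,x)$ and $S:=\hat g_j(x)-E\hat g_j(x)$. The definition of $K_j$ gives
$$
|K_j(v,x)|\le\Theta\|\varphi^{(d)}\|_\infty2^{(d+1)j},\qquad\int|K_j(v,x)|\,dv\le\Theta\|\varphi^{(d)}\|_12^{dj}.
$$
Hence both $|Y|$ and $EY^2$ are at most $M_12^{2aj}$.

Take $u:=\varepsilon/(M_12^{aj})$. Then $|uY|\le2^{aj}\varepsilon\le1$ and $nu^2EY^2\le\ln n$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
Ee^{\pm u(Y-EY)}\le e^{\mp uEY}(1\pm uEY+u^2EY^2)\le e^{u^2EY^2}.
$$
Independence now gives $Ee^{nu|S|}\le2n$. Moreover, $nu\tau_j\ge(1+p/2)\ln n$ and $(nu)^{-1}\le M_12^{aj}\varepsilon$. Using $y_+^p\le p^pe^y$, we obtain
$$
E\big[|S|-\tau_j\big]_+^p\le\Big(\frac p{nu}\Big)^pEe^{nu(|S|-\tau_j)}\le2(pM_1)^p\,(2^{aj}\varepsilon)^p\,n^{-p/2}.
$$
Finally, sum over $j\in\mathcal H$. The numbers $(2^{aj}\varepsilon)^p$ increase geometrically and do not exceed one, so their sum is bounded. □

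## 3 Proofs of Theorems 1.1–1.3

**Proof of Theorem 1.1** Put $D:=B_j+\aleph$. For every $l\ge j$ in $\mathcal H$ we have $|\hat g_l-g|\le\tau_l+D$, and therefore $\hat R_j\le2D$. Use the definition of $\hat R$ at the smaller of $j$ and $\hat\jmath$, and then the minimizing property of $\hat\jmath$:
$$
|\hat g_{\hat\jmath}-\hat g_j|\le(\hat R_j+\tau_j)+(\hat R_{\hat\jmath}+\tau_{\hat\jmath})\le2\hat R_j+3\tau_j\le4D+3\tau_j .
$$
Adding $|\hat g_j-g|\le\tau_j+D$ proves the theorem. □

**Proof of Theorem 1.2** Let $N$ be the largest integer with $2^{(a+\sigma)N}\varepsilon\le1$. Then $N\in\mathcal H$ and $N\lesssim\ln n$. By Lemma 2.1 and the maximality of $N$,
$$
\|B_N\|_\infty\lesssim2^{-\sigma N}\lesssim\tau_N .
$$
Since $g$ vanishes outside $[-T,T]$, the risk is $\int_{-T}^TE|\hat g-g|^p$. If $r=\infty$, then $\sigma=s$ and $\tau_N\lesssim\varepsilon^{s/(s+a)}=\varepsilon^{2\theta}$, so Theorem 1.1 with $j=N$ and Proposition 2.1 finish the proof. Assume from now on that $r<\infty$.

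Given $x$, let $j^*$ be the first level $0\le j<N$ with $B_j(x)\le\tau_j$, and let $j^*=N$ if there is none. In either case $B_{j^*}(x)\lesssim\tau_{j^*}$ for almost every $x$. If $j^*>0$, then also $B_{j^*-1}(x)>\tau_{j^*-1}=2^{-a}\tau_{j^*}$. Theorem 1.1 at level $j^*$ therefore gives, almost everywhere,
$$
|\hat g-g|^p\lesssim\aleph^p+\tau_{j^*}^p\lesssim\aleph^p+\tau_0^p+\sum_{j=0}^{N-1}\tau_j^p\,\mathbf 1_{\{B_j>\tau_j\}} .
$$
By Markov's inequality, the set $\{B_j>\tau_j\}\cap[-T,T]$ has measure at most $\min\{2T,\ (c_j2^{-js}/\tau_j)^r\}$. We integrate, apply Proposition 2.1 and use $ap_*=r(s+a)$ to get
$$
\int_{-T}^TE|\hat g-g|^p\lesssim\varepsilon^p+\sum_{j=0}^{N-1}\min\Big\{\varepsilon^p2^{apj},\ \ c_j^r\,\varepsilon^{p-r}2^{a(p-p_*)j}\Big\}.
\tag{3.1}
$$

It remains to compare (3.1) with $\varepsilon^{2\theta p}=(\ln n/n)^{\theta p}$. The definition of $\theta$ can be written as
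$$
2\theta p=\frac{ps}{s+a}\quad(p<p_*),\qquad\quad
2\theta p=\frac{\sigma(p-r)+sr}{a+\sigma}=p-r-\frac{a(p-p_*)}{a+\sigma}\quad(p\ge p_*).
\tag{3.2}
$$
In particular $\varepsilon^p\le\varepsilon^{2\theta p}$. Recall also that $c_j\lesssim1$ by Lemma 2.1.

(i) If $p<p_*$, the summands are bounded by a multiple of the smaller of an increasing and a decreasing geometric sequence. These meet where $2^j=\varepsilon^{-1/(s+a)}$, at the value $\varepsilon^{ps/(s+a)}$. Hence the sum is $\lesssim\varepsilon^{2\theta p}$.

(ii) If $p>p_*$, the sum is $\lesssim\varepsilon^{p-r}2^{a(p-p_*)N}\le\varepsilon^{2\theta p}$, by $2^N\le\varepsilon^{-1/(a+\sigma)}$ and (3.2).

(iii) If $p=p_*$, then $2\theta p=p-r$, and the sum is at most
$$
\varepsilon^{p-r}\sum_{j<N}c_j^r\lesssim\varepsilon^{2\theta p}(\ln n)^{(1-r/q)_+}.
$$
Here we used $\|\{c_j\}\|_{\ell^q}\lesssim1$, together with $\ell^q\subseteq\ell^r$ if $q\le r$ and Hölder's inequality if $q>r$. □

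**Proof of Theorem 1.3** Mix a member of $\mathcal F(M',T)$ with a small proportion of a smooth density supported in $[-T,T]$. This gives a density $f_0\in\mathcal F(M,T)$ whose three defining norms are strictly less than $M$, and which satisfies $f_0\ge b>0$ on some interval $I\subseteq[-T,T]$.

Let $w$ be a compactly supported orthonormal wavelet from a multiresolution analysis of regularity greater than $s+d$ [3]. Then $\int w=0$ and $\|w\|_2=1$. The wavelet characterization of Besov spaces [13] gives, for finite sums,
$$
\Big\|\sum_{j\ge0}\sum_k\beta_{jk}w_{jk}\Big\|_{B^{s+d}_{r,q}}\lesssim\Big\|\big\{2^{j(s+a-1/r)}\|\beta_{j\cdot}\|_{\ell^r}\big\}_j\Big\|_{\ell^q}.
\tag{3.3}
$$

*The densities.* Fix $\eta>0$ with $2\eta a\le s$ and $2\eta r(s+a)<1$. Set
$$
\mathcal J:=\{j\in\mathbb Z:\ \varepsilon^{-\eta}\le2^{(s+a)j}\varepsilon\le\varepsilon^{-2\eta}\},\qquad L:=|\mathcal J|\sim\ln n,
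$$
$$
\mu_j:=L^{-r/q}\big(2^{(s+a)j}\varepsilon\big)^{-r},\qquad\nu_j:=\lfloor2^j\mu_j\rfloor,\qquad m:=\lceil n^{\eta r/4}\rceil .
$$
For $j\in\mathcal J$, the choice of $\eta$ gives
$$
2^{aj}\varepsilon\le1,\qquad\mu_j\le\varepsilon^{\eta r},\qquad2^j\mu_j\ge L^{-1}\varepsilon^{2\eta r-1/(s+a)}\to\infty .
$$
In particular $\nu_j\sim2^j\mu_j$ for large $n$.

Choose $A$ so that every interval of length $A2^{-j}$ contains the support of some $w_{jk}$. For each $j\in\mathcal J$, place in $I$ a total of $\nu_j$ intervals of length $mA2^{-j}$, called blocks of level $j$. The total length over all levels is at most $AmL\varepsilon^{\eta r}\to0$, so for large $n$ all blocks can be taken disjoint.

Let $\kappa>0$ be a small constant. A block $\Delta$ of level $j$ supports $m$ functions $h_{\Delta,1},\dots,h_{\Delta,m}$ of the form $\kappa\varepsilon w_{jk}$ with disjoint supports. Put $h_{\Delta,0}:=0$ and
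$$
f_\omega:=f_0+\sum_\Delta h_{\Delta,\omega_\Delta},\qquad\omega_\Delta\in\{0,1,\dots,m\}.
$$
The perturbation $f_\omega-f_0$ has integral zero. It and its $d$th derivative are bounded by $C\kappa$, because the supports are disjoint and $2^{aj}\varepsilon\le1$. Its Besov norm is also at most $C\kappa$ by (3.3), since each of the $L$ levels satisfies
$$
2^{j(s+a-1/r)}\kappa\varepsilon\,\nu_j^{1/r}\le\kappa L^{-1/q}.
$$
We can therefore fix $\kappa$, independently of $n$, so that every $f_\omega$ belongs to $\mathcal F(M,T)$ and $\kappa^2/b\le\eta r/4$.

*The risk on one block.* Give the $\omega_\Delta$ independent priors, with mass $1/2$ at $0$ and mass $1/(2m)$ at each other value. Fix a block $\Delta$ of level $j$ and condition on all other coordinates. Let $E_0$ denote expectation when $\omega_\Delta=0$, and let $Z_i$ be the likelihood ratio of the sample for $\omega_\Delta=i$ against $\omega_\Delta=0$. For $1\le i,l\le m$,
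$$
E_0Z_i=1,\qquad E_0Z_iZ_l=\Big(1+\int_\Delta\frac{h_{\Delta,i}h_{\Delta,l}}{f_0}\Big)^n .
$$
The last quantity equals $1$ if $i\ne l$, and is at most $n^{\kappa^2/b}\le m$ if $i=l$. Thus $\bar Z:=m^{-1}\sum_{i=1}^mZ_i$ satisfies $E_0(\bar Z-1)^2\le1$, and so
$$
E_0\min\{1,\bar Z\}=1-\tfrac12E_0|\bar Z-1|\ge\tfrac12 .
$$

For an estimator $\tilde g$, let $W_i$ be the loss $\int_\Delta|\tilde g-f_\omega^{(d)}|^p$ computed with $\omega_\Delta=i$. By convexity, for every $i\ge1$,
$$
W_0+W_i\ge2^{1-p}\|h_{\Delta,i}^{(d)}\|_p^p=:\rho_j,\qquad\text{where }\ \rho_j\sim2^{-j}(2^{aj}\varepsilon)^p.
$$
The conditional Bayes risk on $\Delta$ is therefore
$$
\frac12E_0\Big[W_0+\frac1m\sum_{i=1}^mZ_iW_i\Big]\ge\frac12E_0\Big[\min\{1,\bar Z\}\Big(W_0+\min_{i\ge1}W_i\Big)\Big]\ge\frac{\rho_j}4 .
$$

*Summation.* Average over the other coordinates and add the contributions of the disjoint blocks. Since $ap=r(s+a)$,
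$$
\sup_{f\in\mathcal F(M,T)}E\|\tilde g-f^{(d)}\|_p^p\ge\frac14\sum_{j\in\mathcal J}\nu_j\rho_j\gtrsim\sum_{j\in\mathcal J}\mu_j(2^{aj}\varepsilon)^p=L^{1-r/q}\varepsilon^{p-r}.
$$
This is the claimed bound, because $L\sim\ln n$ and $p-r=2\theta p$ by (3.2). □
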